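# SAME- AND INDEPENDENT-REALIZATION PREDICTIONS IN HIGH-DIMENSIONAL TIME SERIES

Claude

*Autonomous unpublished manuscript*

Suppose that a linear forecast is fitted to $n$ observations of a stationary series by least squares with a convex penalty. For unpenalized univariate autoregressions of order $o(n^{1/2})$, Ing and Wei [*Ann. Statist.* **33** (2005) 2423–2474] showed that forecasting the observed series and forecasting an independent copy are asymptotically equivalent, and that AIC is efficient for both. We determine the relation between the two problems when the number of regressors can be of order $n$. The process may be nonlinear and non-Gaussian. We require that it be a centered Lipschitz function of Gaussian innovations, with geometrically fading memory and a nondegenerate spectrum, and that the objective be strongly convex in a moment sense. The same-realization error is then asymptotically a causal linear filter of independent-realization errors. Its limiting mean square is a universal functional of the in-sample and independent-realization error spectra. For Gaussian vector autoregressions with dimension proportional to $n$ and orders $0,\dots,K$, we deduce that every criterion of AIC type has unbounded worst-case inefficiency, whatever its deterministic penalty. We also show that efficiency in the two senses can be incompatible. Finally, we construct a randomized spectral criterion that attains, up to $o(1)$, the smallest same-realization error among polynomially many candidates.

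## 1. Introduction

A fitted time series model can be judged by how well it forecasts an independent copy of the process, or by how well it forecasts the series to which it was fitted. Shibata [22] proved that AIC is asymptotically efficient in the first sense. The second sense is the one of practical interest. Ing and Wei [11, 12] proved that, for AR($\infty$) processes, the two mean-squared prediction errors (MSPEs) agree to second order and AIC remains efficient. Later developments include [9] for same-realization predictions and [13] for independent-realization predictions.

Ing and Wei stressed that the agreement is not automatic, since it already fails for a random walk [8]. They advised examining each situation separately, and they left the multivariate case open ([12], Sections 2 and 6). This raises two questions. Is there a general law connecting the two MSPEs? When they differ, how should a model be selected? We answer both for high-dimensional linear forecasts.

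For each $n$, let $\xi_t=(y_t,z_t')'$, with $z_t\in\mathbb R^p$, be a centered stationary process. The vector $z_t$ may contain past values of $y_t$, and no regression model is assumed to hold. Given a convex penalty $\rho$, let

$$\hat\beta=\arg\min_\beta\Big\{\frac12\sum_{t=1}^n(y_t-z_t'\beta)^2+\rho(\beta)\Big\},\qquad w=(1,-\hat\beta')'.\tag{1.1}$$

The residuals are $r_t=\xi_t'w$, $1\le t\le n$, and the forecast error is $\hat e_{n+1}=\xi_{n+1}'w$. With $\{\xi_t^*\}$ an independent copy of the process, the same- and independent-realization MSPEs are

$$R_n=E\hat e_{n+1}^2,\qquad R_n^0=E(\xi_{n+1}^{*\prime}w)^2 .$$

Write $\int$ for $(2\pi)^{-1}\int_{-\pi}^{\pi}d\lambda$. Let $f_{\rm in}$ and $f_{\rm ind}$ be the limiting spectral densities of $\{r_t\}$ and $\{\xi_t^{*\prime}w\}$. Then $R_n^0\to\int f_{\rm ind}$. Under the assumptions of Section 2, we show in Section 3 that

$$R_n\to\Big(\int\sqrt{f_{\rm in}f_{\rm ind}}\Big)\exp\Big(\frac12\int\log\frac{f_{\rm ind}}{f_{\rm in}}\Big).\tag{1.2}$$

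The penalty, the dimension and the law of the process enter (1.2) only through the two spectra. If the spectra are proportional, the two MSPEs agree. In high dimensions, however, a fit absorbs more noise at the frequencies where the regressors are strong, and the MSPEs can differ at first order.

Section 4 draws the consequences for order selection. In large vector autoregressions, no choice of deterministic penalty makes a criterion of AIC type efficient. Moreover, a rule can be forced to forecast the observed series badly by being efficient in Shibata's sense. A criterion built on (1.2) removes the difficulty.

The closest earlier work is that of Atanasov, Zavatone-Veth and Pehlevan [1]. They obtain sharp asymptotics for ridge regression with correlated samples, including test points correlated with the training set. Their design is Gaussian with a separable covariance, and their noise is independent of the design, which excludes autoregressions. Their risk estimator uses knowledge of the correlation structure. For independent Gaussian rows and general convex penalties, Bellec [3] relates in-sample to out-of-sample error by integration by parts, and our argument owes much to that approach. See [14] for the estimation risk of ridge regression in time series, [17] for the bias of least squares with many weakly exogenous regressors, and [2, 10] for rates under sparsity. That a long adaptive regression can behave like a linear filter is an old approximation in signal processing [5]. Nagel [18] makes a related observation about return prediction.

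The proofs are in Section 5. They combine deletion arguments, as in [6], with Stein kernels [19]. The main obstacle is that $\hat e_{n+1}$ depends on the end of the sample, where no averaging is available, and that the Hessian of a general convex penalty need not vary continuously with the data in any uniform way. Lemma 5 overcomes this by recovering traces of the inverse Hessian from the interior of the sample. Section 6 discusses the scope of the results.

## 2. Preliminary results

We write $|\cdot|$ for Euclidean and operator norms, $|\cdot|_F$ for the Frobenius norm and $\|\cdot\|_s$ for the $L^s$ norm. A function of $\lambda$ is identified with its coefficients through $\phi(\lambda)=\sum_h\phi_he^{-ih\lambda}$. Put

$$\Gamma(h)=E\xi_{t+h}\xi_t',\qquad F(\lambda)=\sum_h\Gamma(h)e^{-ih\lambda},$$

and let $F_{zz}$ be the block of $F$ belonging to $z_t$. The matrices $\Xi$ and $Z$ have rows $\xi_t'$ and $z_t'$, $1\le t\le n$. The constants in the following assumptions do not depend on $n$.

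**(A.1)** $\xi_t=\Phi(g_t,g_{t-1},\dots)$ and $E\xi_t=0$, where the $g_t$ are independent standard normal vectors. Both $p$ and the dimension of $g_t$ are at most $C_0n$. For some $\vartheta\in(0,1)$,
$$|\Phi(u_0,u_1,\dots)-\Phi(\tilde u_0,\tilde u_1,\dots)|\le C_0\sum_{j\ge0}\vartheta^j|u_j-\tilde u_j|.$$

**(A.2)** For some $a>0$ and all real unit vectors $v$, $\int(v'Fv)^{-a}\le C_0$.

**(A.3)** The penalty $\rho:\mathbb R^p\to[0,\infty]$ is nonrandom and lower semicontinuous, $\rho(0)=0$, and $\rho(\beta)-n\mu|\beta|^2/2$ is convex for some $\mu\ge0$. Let
$$\kappa=\mu+\min_I\lambda_{\min}\Big(\frac1n\sum_{1\le t\le n,\ t\notin I}z_tz_t'\Big),$$
where $I$ ranges over intervals with at most $\sqrt n$ points. For every $s$, $E\kappa^{-s}\le C_s$ for large $n$.

**Remark 1.** (A.1) is a time series version of the concentration framework of [15]. It allows linear processes with geometrically decaying coefficients whose innovations are Lipschitz images of Gaussian vectors, such as uniform ones. After centering, it also allows contractive nonlinear autoregressions and Lipschitz features of these processes. (A.3) holds whenever $\mu$ is bounded away from zero, as for ridge regression and the elastic net, even if $p>n$.

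The next proposition, proved in the Appendix, covers least squares and the Lasso in Gaussian vector autoregressions.

**Proposition 1.**

(i) *(A.2) holds if $\xi_t$ is a subvector of $(x_t',\dots,x_{t-k}')'$, where $k$ is fixed and the spectral density matrix of $\{x_t\}$ is bounded below by a fixed positive multiple of the identity.*

(ii) *Assume (A.1) and $\limsup p/n<1$. Suppose that, for each unit vector $v$, any $N$ distinct terms of $\{v'z_t\}$ have a joint density bounded by $C^N$. Then the moment condition in (A.3) holds with $\mu=0$. The density bound holds for Gaussian processes satisfying (A.2).*

Below, $c$ and $C$ are positive constants depending only on those in the assumptions. We write $X\approx Y$ if, for some $c>0$, $\|X-Y\|_s=O(n^{-c})$ for every $s$, uniformly in the indices involved.

## 3. Asymptotic expressions for the two MSPEs

The independent-realization errors have spectral density

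$$\ell(\lambda)=E\,w'F(\lambda)w,\qquad\text{so that}\qquad R_n^0=\int\ell .$$

These errors have an observable counterpart. Let $M=\lceil\log^2n\rceil$. For a set $I$ of times, let $w^I$ be the vector (1.1) computed without the rows in $I$, and let $I^+$ consist of the points of $\{1,\dots,n\}$ within distance $M$ of $I$. Define

$$\epsilon_t=\xi_t'w^{\{t\}^+},\qquad 1\le t\le n+1.$$

These are the block cross-validation errors of [4]. Finally, set $r_t=0$ outside $1\le t\le n$, and let $\hat f_h=n^{-1}\sum_tr_tr_{t+h}$.

**Theorem 1.** *Assume (A.1)–(A.3). There is a nonrandom nonnegative definite matrix $\bar G$, with $|\bar G|\le C/n$, for which the following holds. Define*

$$q=\frac1{1+\operatorname{tr}(\bar GF_{zz})},\qquad Q=\exp\int\log q,\qquad \psi(\lambda)=\exp\Big\{\sum_{j\ge1}(\log q)_je^{-ij\lambda}\Big\}.$$

*Thus $\psi$ is causal, $\psi_0=1$ and $|\psi|^2=q/Q$. Then*

$$\hat e_{n+1}\approx\sum_{j=0}^M\psi_j\epsilon_{n+1-j},\tag{3.1}$$

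$$r_t\approx\sum_{|j|\le M}q_j\epsilon_{t-j},\qquad M<t\le n-M,\tag{3.2}$$

*and $E\epsilon_t\epsilon_u\approx\ell_{t-u}$ for $|t-u|\le3M$. Consequently,*

$$R_n\approx\frac1Q\int q\ell,\qquad \hat f_h\approx(q^2\ell)_h\quad(|h|\le M).\tag{3.3}$$

*If $\rho=0$, one can take $\bar G=E(Z'Z)^{-1}$, and then $\int q\approx1-p/n$.*

**Corollary 1.** *Assume (A.1)–(A.3). Suppose that, for every $h$, $E\hat f_h$ and $\ell_h$ converge to the Fourier coefficients of $f_{\rm in}$ and $f_{\rm ind}$, respectively. Then (1.2) holds. Every subsequence has a further subsequence along which such limits exist.*

**Remark 2.** The function $q$ is a frequency-dependent version of the fraction of residual degrees of freedom. If $p=o(n)$, then $q\to1$ uniformly and $R_n-R_n^0\to0$. If the regressors are serially uncorrelated, then $q$ is constant, $R_n\approx R_n^0$ and $r_t\approx q\epsilon_t$. The last relation underlies generalized cross-validation (GCV), and it is obtained here without normality.

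**Example 1** (Three means). Assume (A.1)–(A.3) with $\rho=0$. Let $y_t=z_t'\beta+e_t$, where $\{e_t\}$ is i.i.d. with variance $\sigma^2$ and is independent of $\{z_t\}$. Conditioning on $Z$ gives $\ell=\sigma^2/q$. Theorem 1 then yields

$$\frac{\hat f_0}{(\int q)^2}\approx\Big(\int\ell^{-1}\Big)^{-1},\qquad R_n\approx\exp\int\log\ell,\qquad R_n^0=\int\ell .$$

Thus GCV estimates the harmonic mean of $\ell$, the same-realization MSPE is its geometric mean, and the independent-realization MSPE is its arithmetic mean.

**Example 2** (A large autoregression). Let $x_t\in\mathbb R^d$ consist of independent Gaussian AR(1) series with coefficient $\phi\in(0,1)$ and unit innovation variance. Let $d/n\to\gamma\in(0,1)$, and regress $x_{1t}$ on $x_{t-1}$ by least squares. Let $Q$ be the root in $(0,1)$ of

$$(1+\gamma)\phi^2Q^2-(1+\phi^2)Q+1-\gamma=0,$$

and put

$$\theta=\phi Q,\qquad V=\frac{\gamma(1-\theta^2)^3}{Q\{(1+\phi^2)(1+\theta^2)-4\phi\theta\}}.$$

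The Appendix shows that

$$R_n\to1+\frac V{1-\theta^2},\qquad R_n^0\to1+\frac{(\phi-\theta)^2+V}{1-\phi^2},\qquad E\hat f_0\to Q.\tag{3.4}$$

Since $\theta<\phi$, the two MSPEs always differ, although the model is stationary and correctly specified. For $\phi=0.9$ and $\gamma=1/4$, their limits are $1.51$ and $3.29$, while GCV tends to $1.16$. As $\phi\uparrow1$, the limit of $R_n^0$ diverges and the limit of $R_n$ tends to $1+2\gamma/(1-\gamma^2)$.

## 4. Performances of information criteria and of a spectral criterion

Fix $K\ge1$ and let $d/n\to\gamma$, where $0<\gamma<1/(K+1)$. Let $\mathcal G$ be the class of sequences of $d$-dimensional Gaussian processes $\{x_t\}$ that satisfy (A.1) and have spectral density matrices bounded below uniformly in $n$. The constants may vary between members of $\mathcal G$.

Fit VAR($k$) models, $0\le k\le K$, by least squares over $t=1,\dots,n$, and denote the residual covariance matrices by $\hat\Sigma_k$. For a possibly data-dependent order $\hat k$, let

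$$R_n(\hat k)=d^{-1}E|x_{n+1}-\hat x_{n+1}(\hat k)|^2,$$

and let $R_n^0(\hat k)$ be its independent-realization version. A criterion of *AIC type* minimizes

$$\log\hat\sigma_k^2+P_n(k),\tag{4.1}$$

where $\hat\sigma_k^2$ is $(\det\hat\Sigma_k)^{1/d}$ or $d^{-1}\operatorname{tr}\hat\Sigma_k$, and the $P_n(k)$ are arbitrary nonrandom numbers. This class contains AIC, corrected AIC, FPE, $S_p$, Shibata's $S_n$, GCV, BIC and HQ.

**Theorem 2.** *Let $A<\infty$.*

(i) *For every criterion of AIC type, there is a member of $\mathcal G$ for which the selected order satisfies*
$$\limsup_{n\to\infty}\frac{R_n(\hat k)}{\min_kR_n(k)}\ge A.$$

(ii) *Let $K=1$ and $\gamma=2/5$. There is a member of $\mathcal G$ for which every selection rule with $\limsup R_n^0(\hat k)/\min_kR_n^0(k)\le1$ satisfies*
$$\liminf_{n\to\infty}\frac{R_n(\hat k)}{\min_kR_n(k)}\ge A.$$

The efficiency ratios of [12], Section 4, subtract the innovation variance from the numerator and denominator. This only enlarges a ratio that exceeds one, so Theorem 2 also applies to that notion of efficiency.

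We now return to the general fit (1.1). Formula (3.3) suggests a remedy, provided $q$ can be estimated. For this we perturb the responses, as Ye [23] did to measure degrees of freedom. Draw independent standard normal variables $\zeta_t$, and put $\delta=\exp(-\sqrt{\log n})$. Let $r_t^+$ be the residuals obtained when $y_t$ is replaced by $y_t+\delta\zeta_t$. Define

$$\hat q_h=\frac1{n\delta}\sum_{t=1}^n(r_t^+-r_t)\zeta_{t-h},$$

$$\hat q(\lambda)=\max\Big\{\frac1n,\sum_{|h|\le\log n}\hat q_h\cos h\lambda\Big\},\qquad \hat f(\lambda)=\sum_{|h|\le\log n}\hat f_h\cos h\lambda .$$

The *spectral final prediction error* is

$$\mathrm{SFPE}=\exp\Big(-\int\log\hat q\Big)\int\frac{\hat f}{\hat q}.\tag{4.2}$$

It requires two fits and no knowledge of $F$. If $\hat q$ is replaced by the constant $1-p/n$, it reduces to GCV.

Suppose there are $J_n$ candidates for forecasting $y$, each consisting of a set of regressors and a penalty. With independent standard Gumbel variables $U_k$, select

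$$\hat k=\arg\min_k\{\mathrm{SFPE}(k)-U_k/\log^2n\}.$$

This small randomization is the exponential mechanism of [16]. It controls the dependence between the selected model and its forecast error, a role played in [12] by assumption (K.6).

**Theorem 3.** *Suppose that $J_n\le n^C$ and that all candidates satisfy (A.1)–(A.3) with common constants. Then, for every $A$, with probability $1-O(n^{-A})$,*

$$\max_k|\mathrm{SFPE}(k)-R_n(k)|\le(\log n)^{-3}.\tag{4.3}$$

*Moreover,*

$$E\hat e_{n+1}(\hat k)^2=\min_kR_n(k)+o(1).\tag{4.4}$$

*The same holds for a system of at most $n^C$ equations, with the criterion and the loss averaged over the equations.*

Hence (4.2) is asymptotically efficient in the sense of [12] whenever $\min_kR_n(k)$ stays bounded away from the innovation variance. This includes the processes used to prove Theorem 2.

## 5. Proofs

Write $X\prec a_n$, or $X=O_\prec(a_n)$, if for all $s\ge1$ and $\eta>0$ we have $\|X\|_s\le n^\eta a_n$ for large $n$. All such bounds are uniform in time indices and in $\lambda$. They can be multiplied, and they survive sums of $(\log n)^C$ terms and maxima of $n^C$ terms.

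We use two dimension-free inequalities for a standard normal vector $g$. Let $\varphi$ be a function and $V$ a vector field, both $C^1$ and of polynomial growth together with their derivatives. Put $\nabla^*V=g'V-\operatorname{div}V$. For $s\ge2$,

$$\|\varphi-E\varphi\|_s\le C_s\big\||\nabla\varphi|\big\|_s,\qquad \|\nabla^*V\|_s\le C_s\big\||V|+|\nabla V|_F\big\|_s.\tag{5.1}$$

The first is the Gaussian Poincaré inequality [21]. The second follows from Meyer's inequalities ([20], Section 1.5).

By (A.1), $\Xi$ is a $C$-Lipschitz function of the innovations in the Frobenius norm. Gaussian concentration and a net argument therefore give

$$P(|\Xi|>T\sqrt n)\le e^{-cnT^2},\qquad T\ge C.\tag{5.2}$$

The Poincaré inequality, applied to $E(v'\xi_h\mid g_0,g_{-1},\dots)$, gives $|\Gamma(h)|\le C\vartheta^{|h|}$. Next, $\ell\ge(Ew)'F(Ew)$ and $|Ew|\ge1$. Hence (A.2), with Jensen's and Markov's inequalities, gives

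$$\lambda_{\min}(\Gamma(0))\ge c,\qquad \operatorname{meas}\{\ell\le x\}\le Cx^a\quad(x\ge1/n).\tag{5.3}$$

Comparing the objective at its minimizer and at zero gives

$$|r|\le|y|,\qquad|\hat\beta|^2\le|y|^2/(n\kappa).\tag{5.4}$$

The second bound also holds when an interval of at most $\sqrt n$ rows is deleted.

**A reduction.** We modify the problem in three steps.

First, replace $\xi_t$ by $E(\xi_t\mid g_{t-M},\dots,g_t)$, and smooth this function by the Ornstein–Uhlenbeck semigroup for time $\vartheta^M$. This preserves (A.1). It changes the data in every $L^s$, and $F$ uniformly, by less than any power of $1/n$.

Second, add $|\beta|^2/(2n)$ to the penalty. The new $\kappa$ is always at least $n^{-2}$. It exceeds the old $\kappa$ outside an event whose probability is smaller than any power of $1/n$, so (A.3) persists. By strong convexity, these two steps move each fit by $O_\prec(n^{-2})$.

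Third, replace $\rho-n\mu|\cdot|^2/2$ by a mollified Moreau envelope, minus its tangent plane at zero. For fixed $n$, the fits converge as this smoothing is removed, and they are dominated by (5.4). We may therefore arrange that they move by at most $n^{-2}$ in $L^n$.

None of these changes affects (5.3) or the assertions of Theorem 1. Thus we may assume that $\xi_t$ is a smooth function of $(g_{t-M},\dots,g_t)$, that $\rho$ is smooth, and that $\kappa\ge n^{-2}$. No upper bound on the derivatives of $\rho$ will be used.

Let $G$ be $\{Z'Z+\nabla^2\rho(\hat\beta)\}^{-1}$, bordered by a zero first row and column. It is nonnegative definite and $|G|\le1/(n\kappa)$. Differentiating $Z'r=\nabla\rho(\hat\beta)$ gives

$$dw=-G\sum_{u=1}^n(r_u\,d\xi_u+\xi_uw'\,d\xi_u).\tag{5.5}$$

It follows that $|w|$, $n|G|$, $\sqrt n|\nabla w|$ and $|\nabla r|$ are bounded in every $L^s$. By (5.1),

$$\|r_t-Er_t\|_s\le C_s,\qquad w'Fw-\ell\prec n^{-1/2},\qquad\hat f_h-E\hat f_h\prec n^{-1/2}.\tag{5.6}$$

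**Lemma 1.** *We have $r_t\prec1$. If $I$ is an interval with at most $\sqrt n$ points, then $|w-w^I|\prec(|I|/n)^{1/2}$.*

**Proof.** Let $b(v)$ minimize the objective with the rows in $I$ deleted and $v'\beta$ subtracted. The map $b$ is monotone and $(n\kappa)^{-1}$-Lipschitz. The first-order condition shows that $\hat\beta=b(\sum_{t\in I}r_tz_t)$. Hence $|w-w^I|\le|Z||r_I|/(n\kappa)$, and the second assertion follows from the first.

By (5.6), it remains to bound $\bar r=Er$. Take an interval $B$, let $I=B^+$, and put $v=\sum_{t\in B}\bar r_tz_t$. The Lipschitz bound and the inequality $v'b(v)\ge v'b(0)$ give

$$\sum_{t\in B}\bar r_tr_t\le\sum_{t\in B}\bar r_ty_t-v'b(0)+\frac{|Z|^2}{n\kappa}|\bar r_B|\big(|\bar r_{B^+\setminus B}|+|(r-\bar r)_{B^+}|\big).$$

The first two terms on the right have mean zero, because $b(0)$ is independent of $v$. Taking expectations, we obtain

$$|\bar r_B|^2\le C\big(|\bar r_{B^+}|^2-|\bar r_B|^2+|B^+|\big).$$

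Therefore $|\bar r_B|^2\le\vartheta_1(|\bar r_{B^+}|^2+|B^+|)$, where $\vartheta_1=C/(1+C)<1$. Start from $B=\{t\}$ and iterate $M$ times. The intervals have at most $2M^2+1$ points, and $|\bar r|^2\le Cn$. Hence $\bar r_t^2\le Cn\vartheta_1^M+CM\prec1$. ∎

**Lemma 2.** *Let $I\subset\{1,\dots,n+1\}$ be an interval with at most $3n^{2/5}$ points. Then*

$$\epsilon_t-\xi_t'w^{I^+}\prec(|I|/n)^{1/2},\qquad t\in I.\tag{5.7}$$

*For $|t-u|\le3M$ and a nonrandom unit vector $v$,*

$$E\epsilon_t\epsilon_u\approx\ell_{t-u},\qquad E\,\epsilon_t\,\xi_u'v\approx v'\Gamma(u-t)Ew.\tag{5.8}$$

**Proof.** The vector $w^{\{t\}^+}-w^{I^+}$ is independent of $\xi_t$, and its norm is $O_\prec((|I|/n)^{1/2})$ by Lemma 1. Conditioning on it gives (5.7). For (5.8), let $I$ have endpoints $t$ and $u$. Then $w^{I^+}$ is independent of $(\xi_t,\xi_u)$ and is within $O_\prec(n^{-1/2})$ of $w$. ∎

Let $\nabla_t$ denote the Jacobian with respect to $\mathbf g=(g_{t-M},\dots,g_t)$. Regard $\xi_t$ as a function of $\mathbf g$, and define

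$$\Theta_t=\int_0^1\tilde E\,(\nabla_t\xi_t)\big(x\mathbf g+\sqrt{1-x^2}\,\tilde{\mathbf g}\big)\,dx,$$

where $\tilde E$ averages over an independent copy $\tilde{\mathbf g}$. For $|u-t|\le M$, put

$$\tau_{ut}=(\nabla_t\xi_u)\Theta_t',\qquad X_{ut}=\tau_{ut}-\Gamma(u-t).$$

These matrices have norm at most $C$ and depend only on $g_{t-2M},\dots,g_{t+M}$. Sums over $u$ involving them are taken over $|u-t|\le M$.

**Lemma 3.**

(i) *Let $V$ be an $\mathbb R^{p+1}$-valued function of the innovations, as regular as in (5.1). Then*
$$\big\|\xi_t'V-\operatorname{tr}\{(\nabla_tV)\Theta_t'\}\big\|_s\le C_s\big\||V|+|\nabla_tV|_F\big\|_s .$$

(ii) *If $|A|\prec1/n$ and $A$ is independent of $X_{ut}$, then $\operatorname{tr}(AX_{ut})\prec n^{-1/2}$.*

(iii) *If $|A|\prec1/n$, with no independence assumed, then*
$$\sum_{t=1}^n\Big\{\sum_ur_u\operatorname{tr}(AX_{ut})\Big\}^2\prec n^{1/2}.$$

**Proof.** (i) Let $P_h$ be the Ornstein–Uhlenbeck semigroup, and let $v$ be fixed. Then $\Theta_t'v=\int_0^\infty\nabla P_h(v'\xi_t)\,dh$. Since $v'\xi_t$ is centered, $\nabla^*(\Theta_t'v)=v'\xi_t$. The product rule now gives

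$$\xi_t'V-\operatorname{tr}\{(\nabla_tV)\Theta_t'\}=\nabla^*(\Theta_t'V),$$

where $\nabla^*$ acts on $\mathbf g$. Integration by parts in $\tilde{\mathbf g}$ shows that

$$\nabla_t(\Theta_t'v)=\int_0^1\frac x{\sqrt{1-x^2}}\tilde E(Y_x\tilde{\mathbf g}')\,dx,$$

where $Y_x$ is the gradient of $v'\xi_t$ at $x\mathbf g+\sqrt{1-x^2}\,\tilde{\mathbf g}$. By Bessel's inequality, $|\tilde E(Y_x\tilde{\mathbf g}')|_F^2\le\tilde E|Y_x|^2\le C|v|^2$. This holds for all $\mathbf g$ and $v$, so

$$|\nabla_t(\Theta_t'V)|_F\le C(|V|+|\nabla_tV|_F).$$

Apply (5.1) conditionally on the other innovations.

(ii) By conditioning, we may take $A$ nonrandom. Part (i) with $V=A\xi_u$ bounds $\xi_t'A\xi_u-\operatorname{tr}(A\tau_{ut})$ by $C_s\sqrt n|A|$ in $L^s$. The Poincaré inequality gives the same bound for $\xi_t'A\xi_u-\operatorname{tr}\{A\Gamma(u-t)\}$.

(iii) Fix $|h|\le M$, and form the Gram matrix of the $X_{t+h,t}$, $1\le t\le n$, in the Frobenius inner product. All its entries are bounded by $Cn$. By (ii), those farther than $3M$ from the diagonal are $O_\prec(\sqrt n)$. Its norm is therefore $O_\prec(n^{3/2})$. Since $|A|_F^2\prec1/n$, we get $\sum_t\{\operatorname{tr}(AX_{t+h,t})\}^2\prec n^{1/2}$. Sum over $h$ and use Lemma 1. ∎

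Equation (5.5) and Lemma 1 show that, for any bounded matrix $A$,

$$|\nabla_tw|_F\prec n^{-1/2},\qquad \operatorname{tr}\{A(\nabla_tw)\Theta_t'\}=-\sum_ur_u\operatorname{tr}(AG\tau_{ut})+O_\prec(n^{-1/2}).\tag{5.9}$$

Here we used $|G|_F\prec n^{-1/2}$ and $|G\xi_u|\prec n^{-1/2}$. Apply Lemma 3(i) to $V=w-w^{\{t\}^+}$. Since $\nabla_tw^{\{t\}^+}=0$, we obtain

$$\epsilon_t=\xi_t'w+\sum_ur_u\operatorname{tr}(G\tau_{ut})+O_\prec(n^{-1/2}),\qquad1\le t\le n+1.\tag{5.10}$$

The next two lemmas replace the random coefficients in (5.10) by constants. Put $\hat m=\operatorname{tr}(GF)\ge0$ and $m=E\hat m$. The symbol $*$ denotes convolution.

**Lemma 4.**

(i) *$\hat m_h\approx m_h$ for $|h|\le M$.*

(ii) *Let $b=(b_h)_{|h|\le M}$ be random, with $b_h\prec1$. If $|b*r|\prec n^{1/4}$, then $b_h\approx0$.*

**Proof.** Let $H=\lfloor n^{1/10}\rfloor$ and $\alpha_j=H^{-1/2}e^{ij\lambda}$ for $0\le j<H$. Put $S(\lambda)=n^{-1/2}|\alpha*r|$. For any $b$ supported on $|h|\le M$ with $b_h\prec1$, the sequences $\alpha*b$ and $b(\lambda)\alpha$ differ in $O(M)$ places, by $O_\prec(H^{-1/2})$ in each. Hence

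$$n^{-1/2}|\alpha*b*r|\approx|b(\lambda)|S(\lambda).\tag{5.11}$$

Extend $(\epsilon_1,\dots,\epsilon_n)$ by zeros to a sequence $\epsilon$. We claim that

$$n^{-1}|\alpha*\epsilon|^2\approx\ell(\lambda).\tag{5.12}$$

The terms with index outside $[H,n]$ contribute $O_\prec(H^2/n)$. Split $[H,n]$ into intervals $B$ with lengths between $n^{2/5}$ and $2n^{2/5}$. Let $I$ be $B$ extended by $H-1$ points to the left, and let $v=w^{I^+}$. By (5.7), replacing $\epsilon_u$ by $\xi_u'v$ changes $(\alpha*\epsilon)_t$ by $O_\prec(n^{-1/4})$ for $t\in B$.

The vector $v$ is independent of $(\xi_u)_{u\in I}$. Given $v$, the variable

$$Y=\Big(\sum_{t\in B}\Big|\sum_j\alpha_j\xi_{t-j}'v\Big|^2\Big)^{1/2}$$

is a $C\sqrt H|v|$-Lipschitz function of the innovations, and

$$E(Y^2\mid v)=|B|\{v'F(\lambda)v+O(|v|^2/H)\}.$$

So (5.1), Lemma 1 and (5.6) give $Y^2/|B|\approx v'Fv\approx\ell$. This proves (5.12).

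By (5.10) and Lemma 3(iii), $|\epsilon-r-\hat m*r|\prec n^{1/4}$. Convolution with $\alpha$ multiplies norms by at most $\sqrt H$. Thus (5.11) and (5.12) yield

$$(1+\hat m)S\approx\sqrt\ell.\tag{5.13}$$

We also need to divide by $\sqrt\ell$. If $W(\lambda)\prec1$ and $W\sqrt\ell\prec n^{-c}$, then splitting the integral at $\ell=n^{-c}$ and using (5.3) gives $\int|W|\approx0$.

For (i), note that $S\approx ES$ by (5.1). Hence $(1+\hat m)ES\approx\sqrt\ell$, and taking expectations gives $(1+m)ES\approx\sqrt\ell$. It follows that $(\hat m-m)\sqrt\ell\approx0$, so $\int|\hat m-m|\approx0$.

For (ii), (5.11) gives $|b(\lambda)|S\approx0$. By (5.13), $|b(\lambda)|\sqrt\ell\approx0$, so $\int|b(\lambda)|\approx0$. ∎

**Lemma 5.** *For $1\le t\le n+1$ and $|u-t|\le M$, we have $\operatorname{tr}(G\tau_{ut})\approx m_{u-t}$.*

**Proof.** Fix $t_0\in[1,n+1]$. Let $\tilde w$ and $\tilde G$ belong to the fit without the rows within distance $2M$ of $t_0$. They are independent of

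$$\mathcal H=\sigma(g_{t_0-2M},\dots,g_{t_0+M}).$$

Put $\tilde r=\Xi\tilde w$. By Lemma 1, $|w-\tilde w|\prec n^{-1/2}$ and $|r-\tilde r|\prec1$. In particular, (5.9) also holds for the deleted fit. We claim that every bounded $\mathcal H$-measurable matrix $A$ satisfies

$$\operatorname{tr}\{A(G-\tilde G)\}\approx0.\tag{5.14}$$

Let $1\le t\le n$ with $|t-t_0|>3M$. Then $A$ does not depend on $g_{t-M},\dots,g_t$. Lemma 3(i) with $V=A(w-\tilde w)$ gives

$$\sum_ur_u\operatorname{tr}\{A(G-\tilde G)\tau_{ut}\}=-\xi_t'A(w-\tilde w)-\sum_u(r_u-\tilde r_u)\operatorname{tr}(A\tilde G\tau_{ut})+O_\prec(n^{-1/2}).$$

The squares of the right-hand side sum over $t$ to $O_\prec(1)$, because $|\Xi A(w-\tilde w)|\prec1$ and $|r-\tilde r|\prec1$. On the left, use Lemma 3(iii) to replace $\tau_{ut}$ by $\Gamma(u-t)$. With

$$b_h=\operatorname{tr}\{A(G-\tilde G)\Gamma(-h)\},$$

we obtain $|b*r|\prec n^{1/4}$. The $O(M)$ entries of $b*r$ not covered by this argument are each $O_\prec(1)$. Lemma 4(ii) gives $b_0\approx0$. Replacing $A$ by $\Gamma(0)^{-1}A$, which is bounded by (5.3), proves (5.14).

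Now take $A=X_{ut_0}$. By (5.14) and Lemma 3(ii),

$$\operatorname{tr}(GX_{ut_0})\approx\operatorname{tr}(\tilde GX_{ut_0})\approx0.$$

Thus $\operatorname{tr}(G\tau_{ut_0})\approx\hat m_{u-t_0}$, and Lemma 4(i) completes the proof. ∎

**Proof of Theorem 1.** Let $\bar G$ be the $z$-block of $EG$, and put $\nu=1+m=1/q$. Then $\nu$ is even, $1\le\nu\le C$ and $|\nu_h|\le C\vartheta^{|h|}$. Hence $q$ and $\log q$ are analytic and bounded in a fixed strip, and

$$|q_j|+|\psi_j|\le Ce^{-c|j|}.\tag{5.15}$$

By (5.10) and Lemma 5,

$$\epsilon_t\approx(\nu*r)_t\quad(1\le t\le n),\qquad \epsilon_{n+1}\approx\hat e_{n+1}+(\nu*r)_{n+1}.\tag{5.16}$$

Since $q\nu=1$, applying the filter $(q_j)_{|j|\le M}$ proves (3.2).

Next, $\psi\nu=1/(Q\bar\psi)$ has vanishing coefficients at all positive indices. As $r_u=0$ for $u>n$, it follows that $(\psi*\nu*r)_{n+1}=0$. Apply the filter $(\psi_j)_{0\le j\le M}$ to (5.16), and use $\psi_0=1$ and (5.15). This proves (3.1). Then (5.8) and (5.6) give (3.3).

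For the last assertion, replace $y_t$ by $y_t+\delta\zeta_t$, where $0<\delta\le1$. The assumptions persist. Mark the new quantities by a superscript $+$. If $|u-t|\le M$, the fit defining $\epsilon_u^+$ does not involve $\zeta_t$, so $E\epsilon_u^+\zeta_t=\delta1_{\{u=t\}}$. By (3.2) and (5.15),

$$E\,r_t^+\zeta_{t-h}\approx\delta q_h^+,\qquad|h|\le M/2,\quad M<t\le n-M.\tag{5.17}$$

If $\rho=0$, the reduction changes $G$ by $O_\prec(n^{-3})$. We may therefore use $\bar G=E(Z'Z)^{-1}$, and then $q^+=q$. For $\delta=1$, least squares gives $E\sum_tr_t^+\zeta_t=n-p$. So (5.17) yields $q_0\approx1-p/n$. ∎

**Proof of Corollary 1.** The functions $q$ and $\ell$ are uniformly bounded and equicontinuous, and $q\ge c$. Every subsequence therefore has a further subsequence along which they converge uniformly, say to $q_\infty$ and $f_{\rm ind}$. By (5.3), $f_{\rm ind}>0$ almost everywhere. By (3.3), $f_{\rm in}=q_\infty^2f_{\rm ind}$. Substituting $q_\infty=(f_{\rm in}/f_{\rm ind})^{1/2}$ in (3.3) gives (1.2). ∎

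**Proof of Theorem 2.** By Proposition 1, Theorem 1 applies to each equation of each fit. The matrix of least squares coefficients has bounded operator norm in every $L^s$. Its differential has operator norm at most $n^{-1/2}$ times that of the data increment, up to a factor bounded in every $L^s$. Since $d/n\to\gamma>0$, (5.1) shows that the loss $d^{-1}|x_{n+1}-\hat x_{n+1}(k)|^2$ has variance $o(1)$. By (5.6), so does the independent-realization risk conditional on the data. Thus every rule satisfies

$$R_n(\hat k)=\sum_kP(\hat k=k)R_n(k)+o(1),\tag{5.18}$$

and the same holds for $R_n^0$.

(ii) Use Example 2 with $\gamma=2/5$. Both risks of order zero equal $1/(1-\phi^2)$. As $\phi\uparrow1$, we have $\theta\to3/7$ and $V\to800/1029$. By (3.4),

$$\lim_n\frac{R_n^0(1)}{R_n^0(0)}\to\frac{1136}{1029}>1,\qquad\lim_nR_n(1)\to\frac{41}{21}.$$

Fix $\phi$ close to one. By (5.18), a rule as in (ii) has $P(\hat k=0)\to1$. Its same-realization risk therefore tends to $1/(1-\phi^2)$, which can be made arbitrarily large.

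(i) Put $\Delta_n=\min_{k\ge1}P_n(k)-P_n(0)$. Suppose first that $\Delta_n\to\infty$. The proof of Proposition 1(ii), applied to $(x_t',\dots,x_{t-K}')'$, shows that the eigenvalues of all $\hat\Sigma_k$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one. Hence $P(\hat k=0)\to1$, and Example 2 with $\phi$ close to one proves the claim.

Otherwise, pass to a subsequence along which $\Delta_n$ is bounded above. Let $\omega=\gamma/6$ and $0<\eta<1$. Choose an even trigonometric polynomial $f$ such that

$$0<f\le2,\qquad f\ge1\ \text{on }[-\omega,\omega],\qquad f\le\eta\ \text{off }[-2\omega,2\omega].$$

Let $x_t$ consist of three groups of coordinates:

$$u_t,\qquad bu_{t-1}+e_t,\qquad s_t.$$

Here $u_t$ and $e_t$ are independent standard Gaussian white noises of dimension $\lfloor d/3\rfloor$. The coordinates of $s_t$ are further independent Gaussian moving averages with spectral density $f$. This process belongs to $\mathcal G$, and $R_n(0)\le b^2+2$. In the rest of the proof, $c$ and $C$ depend only on $\gamma$ and $K$.

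*The criterion selects a positive order.* For $k\ge1$, the matrix $\hat\Sigma_0-\hat\Sigma_k$ is nonnegative definite. With probability tending to one, all $v$ supported on the second group satisfy

$$v'\hat\Sigma_kv\le n^{-1}\sum_t(v'e_t)^2\le C|v|^2,\qquad v'\hat\Sigma_0v\ge cb^2|v|^2.$$

The min–max principle gives $\det\hat\Sigma_k/\det\hat\Sigma_0\le(C/b^2)^{\lfloor d/3\rfloor}$. Likewise, $\operatorname{tr}\hat\Sigma_k/\operatorname{tr}\hat\Sigma_0\le C/b^2$. We can therefore fix $b$, independently of $\eta$, so that $P(\hat k\ge1)\to1$.

*Every positive order forecasts badly.* Fix $k\ge1$ and a target coordinate in the first group. Retaining only that coordinate's own white noise in $\ell\ge(Ew)'F(Ew)$ gives $\ell\ge|P|^2$, where $P$ is a polynomial of degree at most $K+1$ with constant term one. By (P) in the Appendix, $\operatorname{meas}\{\ell\le x\}\le Cx^c$. Since $q\le1$ and $\int q\to1-k\gamma$, we get $\int q\ell\ge c$.

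It remains to show that $Q$ is small. Let $Z_s$ contain the first lags of the third group. Then $Z_s=T^{1/2}W$, where $W$ is a standard Gaussian matrix and $T$ is the Toeplitz matrix of $f$. By Szegő's theorem [7], the empirical eigenvalue distribution of $T$ converges to the law of $f(\lambda)$ for uniform $\lambda$. Hence at most $(2\omega/\pi+o(1))n$ eigenvalues exceed $2\eta$. It follows that at least $\gamma n/5$ singular values of $Z_s$ are at most $\sqrt{2\eta}\,|W|$. Thus

$$E\operatorname{tr}(Z_s'Z_s)^{-1}\ge c/\eta.$$

The third group is independent of the others, so $1/q\ge1+f\Pi$. Here $\Pi$ is a nonnegative trigonometric polynomial of degree less than $k$, and $\int\Pi$ is the trace of the third-group block of $\bar G$. A principal block of an inverse dominates the inverse of that block, so $\int\Pi\ge c/\eta$. The Fejér–Riesz factorization and (P) now give

$$-\log Q\ge\int1_{[-\omega,\omega]}\log\Pi\ge\frac\omega\pi\log\frac c\eta-C.$$

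By (3.3), $\liminf_nR_n(k)\ge c\eta^{-\omega/\pi}$ for every $k\ge1$. Choose $\eta$ small and apply (5.18). ∎

**Proof of Theorem 3.** Consider one candidate. By (5.1), $\hat q_h\approx E\hat q_h$. Since $1/\delta\prec1$ and $r$ is independent of $\zeta$, (5.17) gives $\hat q_h\approx q_h^+$ for $|h|\le\log n$.

We next compare $q^+$ with $q$. Strong convexity gives $|w^+-w|\le\delta|Z||\zeta|/(n\kappa)$. Hence $|w^+-w|$ and $n^{-1/2}|r^+-r|$ are $O(\delta)$ in every $L^s$. Therefore $\sup|\ell^+-\ell|\le C\delta$. By (3.3), the coefficients of $(q^+)^2\ell^+-q^2\ell$ are $O(\delta)$ for $|h|\le M$, and the remaining coefficients have negligible sum by geometric decay. It follows that

$$|q^+-q|\,\ell\le CM\delta.$$

By (5.3), $\int|q^+-q|\le C\delta^c$.

Combine this with (3.3), (5.15) and Markov's inequality. For every $A$, with probability $1-O(n^{-A})$,

$$\sup|\hat q-q|+\sup|\hat f-q^2\ell|\le C\delta^c\log n.$$

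Since $q\ge c$, (3.3) and a union bound prove (4.3).

Given the data and $\zeta$, the probability of selecting $k$ is proportional to $\exp\{-\mathrm{SFPE}(k)\log^2n\}$. On the event (4.3), it equals $(1+o(1))\pi_k$ uniformly in $k$, where the nonrandom probabilities $\pi_k$ are proportional to $\exp\{-R_n(k)\log^2n\}$. The complementary event contributes $o(1)$ to the risk, because $\max_k|\hat e_{n+1}(k)|\prec1$. The $R_n(k)$ are bounded, so

$$E\hat e_{n+1}(\hat k)^2=\sum_k\pi_kR_n(k)+o(1).$$

Finally, $\{R_n(k)-\min_jR_n(j)\}\log^2n\le\log(1/\pi_k)$. Hence

$$0\le\sum_k\pi_kR_n(k)-\min_kR_n(k)\le\frac{\log J_n}{\log^2n}\to0.$$

This proves (4.4). For a system, include the equations in the union bound and average. ∎

## 6. Discussion and concluding remarks

(1) *The role of the end of the sample.* Both parts of Theorem 1 come from the Toeplitz system (5.16). In the interior of the sample, it is inverted by the two-sided filter $q$. At the forecast origin, it is inverted by the causal factor $\psi$. A residual variance records only $\int q^2\ell$, and for least squares a parameter count records only $\int q$. Neither controls the geometric mean $Q$, which is why the criteria (4.1) fail.

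(2) *Order of accuracy.* Our results are first-order statements, suited to problems in which the estimation error does not vanish. They do not contain the second-order results of [11, 12], which concern excess risks tending to zero and lag orders tending to infinity. Second-order efficiency for vector autoregressions with $d\to\infty$ and $d=o(n)$ is not settled here.

(3) *Restrictions.* Assumption (A.1) excludes heavy tails, unit roots, long memory and common factors of unbounded variance. We have not verified (A.3) for the pure Lasso with $p>n$, and as stated it fails there because $\kappa=0$. Extending (1.2) to these cases would need further ideas.

## APPENDIX

**Proof of Proposition 1.** We first note a polynomial bound. If $P$ has degree at most $k$, where $k\ge1$, and has a coefficient of modulus at least $c_1$, then

$$\int|P(e^{-i\lambda})|^{-1/(2k)}\le C(k,c_1).\tag{P}$$

To see this, write $P(z)=b\prod_j(z-z_j)/\max(1,|z_j|)$. Then $|b|\ge2^{-k}c_1$. The modulus of each factor, raised to the power $-1/2$, has integral bounded by an absolute constant. Hölder's inequality gives (P).

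(i) Write $v'\xi_t=\sum_jv_j'x_{t-j}$. Then $v'Fv\ge c|\sum_jv_je^{-ij\lambda}|^2$, and some $v_j$ has norm at least $(k+1)^{-1/2}$. Project onto its direction and apply (P).

(ii) Let $p\le(1-\eta)n$. Delete an interval of at most $\sqrt n$ rows from $Z$, leaving a matrix $\tilde Z$ with $N$ rows. For a unit vector $v$, the density bound gives $P(|\tilde Zv|\le2x\sqrt n)\le(Cx)^N$. Take an $x^{1+\eta/2}$-net of the unit sphere, and use (5.2) with $T=x^{-\eta/2}$. For $x\le x_0$ and large $n$,

$$P\{\lambda_{\min}(\tilde Z'\tilde Z)\le nx^2\}\le(3x^{-1-\eta/2})^p(Cx)^N+e^{-cnx^{-\eta}}\le x^{\eta n/4}.$$

A union bound over intervals, followed by integration, proves the moment condition.

In the Gaussian case, Kolmogorov's formula shows that $v'z_t$ has innovation variance $\exp\int\log(v'F_{zz}v)$. By Jensen's inequality and (A.2), this is at least $C_0^{-1/a}$. Conditioning on fewer past values cannot decrease the conditional variance, and the density bound follows. ∎

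**Proof of (3.4).** Write $z=e^{-i\lambda}$ and $f=|1-\phi z|^{-2}$. By Theorem 1, $1/q=1+\chi_nf$ for a constant $\chi_n$, and $\int q\to1-\gamma$. Hence $\chi_n$ has a positive limit, and

$$q\to Q\frac{|1-\phi z|^2}{|1-\theta z|^2},\qquad\theta=\phi Q,\quad0<Q<1.$$

The condition on $\int q$ becomes $Q\{1+(\phi-\theta)^2/(1-\theta^2)\}=1-\gamma$, which is the stated quadratic.

Let $\bar\beta$ be the mean of the own-lag coefficient. Then $\ell=(|1-\bar\beta z|^2+V_n)f$ for some bounded $V_n\ge0$. By (3.2) and (5.8),

$$\frac1nE\sum_tr_tx_{1,t-j}\approx\int qf(1-\bar\beta z)z^{-j},\qquad j=0,1,$$

where $qf\to Q|1-\theta z|^{-2}$. For $j=1$, the left-hand side vanishes by the normal equations, so $\bar\beta\to\theta$. For $j=0$, it equals $E\hat f_0$, so $E\hat f_0\to Q$. Comparison with (3.3) gives

$$Q(1-\gamma)+V_n\int q^2f\to Q.$$

Since

$$\int\frac{|1-\phi z|^2}{|1-\theta z|^4}=\frac{(1+\phi^2)(1+\theta^2)-4\phi\theta}{(1-\theta^2)^3},$$

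we obtain $V_n\to V$. Substitution in $Q^{-1}\int q\ell$ and $\int\ell$ proves (3.4). ∎
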